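# Synergistic Traffic Assignment with Random Arrivals: Efficiency Bounds for Undirected Networks with Power-Law Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In synergistic traffic assignment (STA), a road gets cheaper the more travelers share it. Bläsius et al. proved that simultaneous impact-blind best response converges, and asked for a dynamic way to compute equilibria. The equilibrium it reaches can be polynomially more expensive than the optimum. We show that this gap almost disappears if travelers arrive in random order and empty roads look expensive.

We consider $k$ agents with arbitrary origins and destinations in an undirected graph with $n$ vertices. An edge of length $d$ and load $\ell\ge1$ costs $d(\ell+b)^{-\beta}$, where $0<\beta\le1$ and $0\le b\le1$. An empty edge appears to cost $Kd$, a price that nobody actually pays. Between arrivals, an adversary may schedule any impact-blind responses.

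For $\beta=1$ and $K$ of order at least $\log^2(nk)$, the expected total cost is $O(\log^5(nk))$ times the optimum on every graph. With the original value $K=1$, the ratio can be $\Omega(\sqrt k)$. For fixed $\beta<1$, a suitable constant $K$ gives a polylogarithmic ratio on planar graphs, and a suitable larger $K$ gives ratio $\log(nk)^{O(\log\log(nk))}$ on all graphs. Impact-aware agents can lose a polynomial factor on general graphs. If they restore an equilibrium after every arrival, they lose only $(nk)^{o(1)}$ on planar graphs and with a single destination.

## 1 Introduction

Bläsius et al. [8] proposed STA as a way to discover which roads are worth sharing. Agents choose paths, and the cost of an edge falls with its load. In their algorithm, all agents repeatedly and simultaneously take shortest paths under the current costs, ignoring their own impact. They prove that this *impact-blind* process converges, and their experiments show substantial sharing.

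Two questions remain. The first is whether selfish agents find the sharing that a planner would find. In the worst case they do not, since agents on many parallel roads can form an equilibrium. The second, posed in [8], is how to compute equilibria dynamically.

We address both questions with one process. The agents arrive in random order and take shortest paths. Those already present may keep responding, for instance by rerunning the algorithm of [8] after each arrival. We prove that the result is close to optimal at all times, for undirected graphs and power-law costs. These include the experimental cost function of [8] with selfishness $r=0$, but not with $r>0$.

One parameter matters. An impact-blind agent evaluates an empty edge by its cost at load zero. This number affects neither the social cost nor the impact-aware equilibria, so an algorithm may choose it. We set it to $K$ times the length of the edge. Equivalently, the cost function stays unchanged and travelers come in small groups. On general graphs, blindness then has a large effect: it turns a polynomial efficiency loss into a polylogarithmic one for $\beta=1$.

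The proof starts from a growth estimate. With $t$ agents present, their total cost is at most about $1-\beta$ times a potential function. If each newcomer pays the current average, the potential grows like $t^{1-\beta}$, as it does on one perfectly shared road. However, the network has adapted to the agents who are present, so a newcomer may pay more than they do. For $\beta<1$, even a constant factor here would change the exponent.

We treat this as a problem of overfitting. The routes of the present agents can be summarized by small *sketches*, whose size is controlled by the cost of a Steiner forest. Small sketches cannot separate a random sample from the remaining agents. This holds for all sketches at once, which is why arbitrary rerouting does no harm.

**Summary of Contributions.** All upper bounds are in expectation over a random arrival order, and $L=\Theta(\log(nk))$.

- For $\beta=1$ and $K\ge L^2$, impact-blind agents achieve ratio $O(L^5)$ on every undirected graph, under any schedule of responses (Theorem 1a).
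- For fixed $\beta<1$ and suitable $K$, they achieve ratio $L^{O(1)}$ on planar graphs and $L^{O(\log L)}$ on all undirected graphs (Theorem 1b, c).
- Impact-aware agents who restore an equilibrium after each arrival achieve a subpolynomial ratio on planar graphs and with a single destination (Theorem 2).
- The ratio can be polynomial with a cold start, with impact-aware agents on general graphs, with constant $K$ for $\beta=1$, or with an adversarial order for $\beta<1$ (Observation 1).

## 2 Related Work

**Quality of Equilibria.** For $\beta=1$ and $b=0$, our game is the fair cost sharing game of Anshelevich et al. [3]. Its worst equilibrium can cost $k$ times the optimum, while minimizers of Rosenthal's potential [22] are within $O(\log k)$. For recent bounds on potential minimizers, see [21]. Good outcomes can be encouraged by central advice [6] or by other sharing rules [14]. Bilò et al. [7] observed, in a different information model, that ignorance can improve cost sharing.

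**Arriving Agents.** The closest work concerns impact-aware fair cost sharing with a *single destination*. Chekuri et al. [13] studied a process in which all agents arrive before anyone reroutes. Charikar et al. [11] proved an $O(\log^3 k)$ bound for it. For random arrivals with arbitrarily interleaved rerouting, they proved $O(\sqrt k\operatorname{polylog}k)$. This is the best earlier bound we know for interleaved random arrivals. Chawla et al. [12] obtain a logarithmic bound for broadcast games if a designer selects the moves, and a polynomial lower bound for uncontrolled arrivals and departures.

Theorem 1 allows arbitrary O-D pairs and arbitrary interleaving, but uses the impact-blind response rule. Theorem 2 keeps the impact-aware rule and improves $\sqrt k$ to a subpolynomial factor, but needs an equilibrium before each arrival.

**Network Design.** A planner can approximate our optimum within a logarithmic factor using tree embeddings [4, 17]. Our subject is what happens without a planner. Charikar and Karagiozova [10] analyze a random-order greedy algorithm with inflated demands and no rerouting. Garg et al. [18] study online Steiner problems with random input.

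We borrow several tools: girth arguments for greedy Steiner forests [5], comparison with the Steiner forest of a sample [19], Occam's razor [9], portals on separators [23, 1], and spanners and emulators [2, 16, 24, 15].

## 3 Models and Notation

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and lengths $d(e)>0$. Each agent $i\in[k]$, where $k\ge2$, has an O-D pair $(x_i,y_i)$ with $x_i\neq y_i$ and chooses a path $p_i$ between them. The *load* $\ell_e$ counts the agents using $e$ in either direction. The cost of $e$ is $c_e(\ell)=d(e)f(\ell)$, where
$$f(0)=K,\qquad f(\ell)=(\ell+b)^{-\beta}\quad(\ell\ge1).$$
Here $\beta\in(0,1]$ is fixed, $b\in[0,1]$, and $K\ge1$. We write
$$\alpha=1-\beta,\qquad L=10+\log_2(nk),\qquad \varepsilon=1/L .$$
Hidden constants depend only on $\beta$. The function of [8] with $r=0$ is the case $\beta=b=K=1$.

The *social cost* is $\operatorname{cost}=\sum_e\ell_ec_e(\ell_e)$. For a set $A$ of agents, $\mathrm{OPT}(A)$ is the minimum social cost, and $\mathrm{OPT}=\mathrm{OPT}([k])$. Let $\operatorname{sf}(A)$ be the minimum length of a subgraph connecting each O-D pair in $A$. Let $\Lambda$ be the total length of the edges currently in use.

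For positive edge weights $w$, we write $\operatorname{dist}_w$ for the distance and $\operatorname{dist}_w(i)=\operatorname{dist}_w(x_i,y_i)$. We abbreviate $d_i=\operatorname{dist}_d(i)$.

The parameter $K$ also models groups. Suppose travelers pay $d(e)(\ell+1)^{-\beta}$ and arrive and move in groups of $g$ with a common O-D pair. Treating each group as one agent and rescaling gives $b=1/g$ and $K=g^\beta$. By concavity of $\ell(\ell+1)^{-\beta}$, some optimum splits no group.

### 3.1 Arrival Processes

In both processes, the agents arrive in uniformly random order. An adversary schedules all moves and breaks all ties. It knows the instance and the history, but not the order of the agents still to come.

In the **impact-blind process**, the current weights are $w(e)=c_e(\ell_e)$. Agents arrive in batches of predetermined sizes. The first batch has one agent. If $t$ agents are present, the next batch has at most $1+\varepsilon t$ agents. Each of them takes a shortest path for the current $w$.

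After each batch, there may be any number of steps. In one step, any set of present agents switch simultaneously, each to a path that is no more expensive under the current $w$. This covers all impact-blind variants of [8], whether or not they are run to convergence.

In the **impact-aware process**, agents arrive one at a time and take a shortest path for $w^+(e)=c_e(\ell_e+1)$. Then agents make unilateral moves that lower their actual cost, in any order, until a Nash equilibrium is reached. The value $K$ plays no role here, and we set $K=1$.

A process has *ratio* $R$ if the following holds for every set $A$ that can occur as the set of present agents. Conditioned on $A$ occurring, the largest social cost while $A$ is present has expectation at most $R\cdot\mathrm{OPT}(A)$.

Conditioning leaves the order of $A$ uniform. Our proofs use only that $L\ge10+\log_2(nk)$, and a single agent is routed optimally. It therefore suffices to treat $A=[k]$.

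### 3.2 Portals

An instance has *portal number* at most $h$ if, for all positive weights $w$, all $\tau>0$ and all $\eta\in(0,1)$, there are sets $P(u)\subseteq V$, $u\in V$, with two properties.

1. Each $P(u)$ has at most $h/\eta$ vertices, all within $w$-distance $3\tau$ of $u$.
2. If $u$ is an origin, $v$ is a destination and $\operatorname{dist}_w(u,v)\le2\tau$, then some $z\in P(u)\cap P(v)$ satisfies
$$\operatorname{dist}_w(u,z)+\operatorname{dist}_w(z,v)\le\operatorname{dist}_w(u,v)+2\eta\tau .$$

We use the following separator theorem. From every connected weighted planar graph one can successively delete at most $p=3$ paths, each a shortest path in the remaining graph, so that every component has at most half of the vertices [23]. For graphs excluding a fixed minor, the same holds with a constant $p$ depending on the minor [1].

**Lemma 1.** *Instances with $h$ destinations have portal number at most $h$. Instances on planar graphs, or on graphs excluding a fixed minor, have portal number $O(\log n)$, with a constant depending on the minor.*

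*Proof.* In the first case, let $P(u)$ consist of the destinations within distance $3\tau$ of $u$.

In the second case, apply the separator theorem recursively until all vertices are deleted. Consider a deleted path and the graph $G'$ in which it is shortest. Choose a maximal set of its vertices that are more than $\eta\tau$ apart. For $u\in V(G')$, add to $P(u)$ the chosen vertices within $G'$-distance $3\tau$. There are at most $7/\eta$ of them, and $u$ takes part for at most $p(1+\log_2n)$ paths.

A shortest $u$–$v$ path lies in the graph $G'$ of the first deleted path that it meets. A chosen vertex within $\eta\tau$ of the meeting point is the required $z$. ∎

## 4 Game Analysis

Table 1 gives an overview. We begin with the lower bounds, then develop the common tools, and finally analyze the two processes.

| response | instances | $\beta=1$ | $\beta<1$ |
|---|---|---|---|
| blind | all | $O(L^5)$ for $K\ge L^2$ | $O(KL^{c\log L})$ for $K\ge L^{c\log L}$ |
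| blind | portal number $h$ | as above | $O(hKL^6)$ for $K\ge2/\alpha$ |
| aware | portal number $h$ | $hL^{O(1)}2^{O(\sqrt{\log k})}$ | $hL^{O(1)}$ |
| aware, or blind with $K=1$ | worst case | $\Omega(\sqrt k)$ | $\Omega(k^{\beta/2})$ |

*Table 1: Ratios under random arrivals. Here $c$ is a constant depending on $\beta$.*

### 4.1 Expensive Equilibria

We use that $f(1)\ge1/2$ and that $\ell^\alpha/2\le\ell f(\ell)\le\ell^\alpha$ for $\ell\ge1$.

**Observation 1.**

- *(a) If all agents start together on the empty network, impact-blind best response can have ratio $\Omega(k^\beta)$ on a planar graph, for every $K$.*
- *(b) The impact-aware process, and the impact-blind process with $K=1$, can have ratio $\Omega(k^{\beta/2})$ for every arrival order.*
- *(c) For $\beta=1$, the impact-blind process can have ratio $\Omega(n^{1/(2K+3)})$ for every arrival order.*
- *(d) For $\beta<1$, both processes can have ratio $k^{\Omega(1)}$ on a cycle if the order is adversarial.*

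*Proof.* (a) Take a ladder with $k$ rungs $x_iy_i$ of length 1 and side edges of length $k^{-2}$. Each agent takes their own rung, which is an impact-blind equilibrium of cost at least $k/2$. Sending everybody over one rung costs at most $2k^\alpha$.

(b) Take $K_{q,q}$ with unit lengths and one agent per edge. Every detour has at least three edges. As $3f(2)>f(1)$ and $3f(1)>1$, all agents take their own edges and stay there. This costs at least $q^2/2$. A spanning double star costs at most $2q\cdot q^\alpha+q^{2\alpha}\le3q^{1+\alpha}$.

(c) Let $\gamma=\lceil2K\rceil+2$. By the standard deletion argument, there is a connected graph with $\Omega(n^{1+1/\gamma})$ edges and girth above $\gamma$. Use unit lengths and one agent per edge. A detour costs at least $\gamma/2>K$, so all agents keep their own edges. A spanning tree costs less than $n$.

(d) Take a cycle of $R+1$ unit edges and let $m=\lceil(3R)^{1/\beta}\rceil$. For each of the first $R$ edges, let $m$ agents arrive between its endpoints. They use that edge, as the alternative contains the empty last edge.

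Next, $T=m\lceil R^{1/\alpha}\rceil$ agents arrive between the endpoints of the last edge. They go around the cycle, since $Rf(m)\le1/3$. The cost is at least $RT^\alpha/3$, whereas $\mathrm{OPT}\le T^\alpha+Rm^\alpha\le2T^\alpha$. Finally, $k=R^{O(1)}$. ∎

By (c), a polylogarithmic ratio for $\beta=1$ on all graphs requires $K=\Omega(\log n/\log\log n)$.

### 4.2 Potentials and the Optimum

We use Rosenthal's potential $\Psi$ and a shifted version $\Phi$ that includes the cost of the empty edge:
$$\psi(\ell)=\sum_{j=1}^{\ell}f(j),\quad\Psi=\sum_ed(e)\psi(\ell_e),\qquad\varphi(\ell)=\sum_{j=0}^{\ell-1}f(j),\quad\Phi=\sum_ed(e)\varphi(\ell_e).$$
Clearly $\operatorname{cost}\le\Psi\le\Phi$ and $K\Lambda\le\Phi$.

The *arrival cost* of an agent is the weight of the path chosen on arrival, under $w$ or $w^+$ according to the process. Let $u_t$ be the expected total arrival cost of the first $t$ agents.

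**Lemma 2.**

- *(a) At all times, the total arrival cost of the present agents is at least $\Phi$ in the impact-blind process and at least $\Psi$ in the impact-aware process.*
- *(b) If $\beta=1$, then $\operatorname{cost}\le\Phi/K$. If $\alpha K\ge2$, then $\operatorname{cost}\le\alpha\Phi$.*
- *(c) We always have $\sum_iw^+(p_i)\le\alpha\Psi+2\Lambda$.*

*Proof.* (a) For the impact-blind process we follow the argument of [8]. As $f$ is non-increasing,
$$\varphi(\ell')-\varphi(\ell)\le f(\ell)(\ell'-\ell)\qquad\text{for all integers }\ell,\ell'\ge0 .$$
Hence $\Phi$ changes by at most $\sum_ew(e)(\ell'_e-\ell_e)$. This is nonpositive for a rerouting step, and equals the sum of the arrival costs for a batch. The claim for $\Psi$ is Rosenthal's identity [22].

(b) For $\beta=1$ and $\ell\ge1$, we have $\ell f(\ell)\le1\le\varphi(\ell)/K$. In general, for $z\ge1+b$,
$$z^\alpha=(1+b)^\alpha+\alpha\int_{1+b}^zx^{-\beta}\,dx\le2+\alpha\int_{1+b}^zx^{-\beta}\,dx .$$
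With $z=\ell+b$, this gives $\ell f(\ell)\le2+\alpha(\varphi(\ell)-K)$.

(c) With $z=\ell+1+b$, it gives $\ell f(\ell+1)\le2+\alpha\psi(\ell)$. Sum over the used edges. ∎

Let $s_t$ be the expectation of $\operatorname{sf}(A)$ for a uniformly random set $A$ of $t$ agents. It is non-decreasing in $t$.

**Lemma 3.**

- *(a) $s_t\le2(t/k)^\alpha\,\mathrm{OPT}$.*
- *(b) Let $F\subseteq A$ consist of agents with $d_i\ge\rho$. There is a set $C$ of at most $4\operatorname{sf}(A)/\rho$ vertices, called centers, with the following property. For each $i\in F$, it contains an origin $x_i'$ and a destination $y_i'$ at $d$-distance below $\rho$ from $x_i$ and $y_i$, respectively.*

*Proof.* (a) Fix an optimum with loads $\ell_e^*$. The optimal paths of $A$ contain a used edge $e$ with probability at most $\min\{1,t\ell_e^*/k\}\le(t\ell_e^*/k)^\alpha$. Now apply $\ell^\alpha\le2\ell f(\ell)$.

(b) Choose a maximal set of origins of $F$ with pairwise distances at least $\rho$. View edges as intervals. The open balls of radius $\rho/2$ around the chosen origins are disjoint. Each contains length at least $\rho/2$ of any subgraph connecting the pairs of $A$. Do the same for the destinations. ∎

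### 4.3 The Cost of a Newcomer

A *sketch* $X$ is a weighted graph on $V$ and possibly some auxiliary vertices. Let $d_X$ be the distance in the union of $X$ and $G$, where the edges of $G$ have weight $Kd(e)$. Write $d_X(i)=d_X(x_i,y_i)$. The sketch is *valid* for weights $w\le Kd$ if $d_X\ge\operatorname{dist}_w$ on $V$.

Paths $(p_i)_{i\in A}$ with weights $w\le Kd$ are *$(\sigma,W)$-compressible* if, for every $\tau>0$, there is a valid sketch with at most $W/\tau$ edges such that
$$w(p_i)\le\tau\quad\Longrightarrow\quad d_X(i)\le\sigma\tau\qquad\text{for all }i\in A .$$
The *trivial sketch* has an edge $x_iy_i$ of weight $w(p_i)$ for each $i\in A$. It satisfies the implication for every $\sigma\ge1$, so we may always assume that a sketch has at most $k$ edges.

We write $\bar t=\min\{t,k-t\}$. The next lemma makes no assumption on how the paths and weights were produced.

**Lemma 4.** *Let $A$ be a uniformly random set of $t$ agents, where $1\le t<k$. Let the paths, the weights $w\le Kd$ and the number $W$ depend arbitrarily on $A$ and on further randomness. Assume that they are always $(\sigma,W)$-compressible for a fixed $\sigma$ with $1\le\sigma=O(L)$. Given all this, choose $j\notin A$ uniformly. Then*
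$$\mathbb E\operatorname{dist}_w(j)\le\frac{(1+6\varepsilon)\sigma}{t}\,\mathbb E\sum_{i\in A}w(p_i)+O\!\left(\frac{\sigma L^3}{\bar t}\right)\bigl(\mathbb E\,W+Ks_{t+1}\bigr).$$

*Proof.* Let $D=K\max_{i\in A}d_i$, so that $D\le K\operatorname{sf}(A)$. We have
$$\operatorname{dist}_w(j)\le\min\{\operatorname{dist}_w(j),D\}+Kd_j\cdot\mathbf 1[Kd_j>D].$$
The agent $j$ is uniform in the random set $A\cup\{j\}$, and at most one member of this set has a strictly largest $d_i$. So the last term has expectation at most $Ks_{t+1}/(t+1)$. It remains to bound the minimum.

*Counting sketches.* Put $\tau_a=(1+\varepsilon)^aD/k$, and let $J=O(L^2)$ be minimal with $\tau_J\ge D$. Put $\sigma'=(1+\varepsilon)\sigma$. For each $a<J$, take a sketch $X_a$ for $\tau_a$ with at most $k$ edges. Round its weights up to multiples of $\varepsilon\tau_a/k$, and delete the edges heavier than $\sigma'\tau_a$. The sketch stays valid. Rounding adds at most $\varepsilon\tau_a$ to a simple path, so $w(p_i)\le\tau_a$ still implies $d_{X_a}(i)\le\sigma'\tau_a$.

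Over all choices of $A$, at most $kJ$ thresholds occur. For each threshold there are $2^{O(mL)}$ rounded sketches with $m$ edges, up to renaming auxiliary vertices. Each such pair $(\tau,X)$ defines a fixed set
$$Z=\{i\in[k]:d_X(i)>\sigma'\tau\}.$$

*Concentration.* Chernoff bounds apply to sampling without replacement [20]. Thus, for fixed $Z$ and $\lambda>0$, with probability at least $1-2e^{-\lambda}$ both
$$|Z\cap A|\ge(1-\varepsilon)\frac{t|Z|}{k}-\frac\lambda\varepsilon\qquad\text{and}\qquad|Z\setminus A|\le(1+\varepsilon)\frac{(k-t)|Z|}{k}+\frac{3\lambda}\varepsilon$$
hold. Together they give
$$\frac{|Z\setminus A|}{k-t}\le(1+3\varepsilon)\frac{|Z\cap A|}{t}+\frac{5\lambda}{\varepsilon\bar t}.\tag{1}$$
For a sketch with $m$ edges, take $\lambda=c_0(m+1)L$ with a large constant $c_0$. By a union bound, (1) holds for all pairs $(\tau,X)$ at once, except with probability $1/k$. The exceptional event contributes at most $K\max_{i\in[k]}d_i/k\le Ks_t/t$, because $s_t\ge(t/k)\max_{i\in[k]}d_i$.

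*Summing over thresholds.* Fix an outcome outside the exceptional event, with only $j$ still random. By validity, $\operatorname{dist}_w(j)>\sigma'\tau_a$ implies that $j$ lies in the set $Z$ of $(\tau_a,X_a)$. Every $i\in Z\cap A$ has $w(p_i)>\tau_a$. Hence
$$\Pr_j[\operatorname{dist}_w(j)>\sigma'\tau_a]\le\frac{1+3\varepsilon}{t}\,\bigl|\{i\in A:w(p_i)>\tau_a\}\bigr|+O\!\left(\frac{L}{\varepsilon\bar t}\right)\left(\frac W{\tau_a}+1\right).\tag{2}$$
Since $\varepsilon\tau_a=\tau_{a+1}-\tau_a$, all $x,y\ge0$ satisfy
$$\min\{x,D\}\le\sigma'\tau_0+\sigma'\sum_{a<J}\varepsilon\tau_a\mathbf 1[x>\sigma'\tau_a],\qquad\sum_{a<J}\varepsilon\tau_a\mathbf 1[y>\tau_a]\le(1+\varepsilon)y .$$
Multiply (2) by $\sigma'\varepsilon\tau_a$ and sum over $a<J$. The main term is at most $(1+\varepsilon)^2(1+3\varepsilon)\sigma\le(1+6\varepsilon)\sigma$ times the average of the $w(p_i)$. The other terms are at most
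$$\frac{\sigma'D}k+O\!\left(\frac{\sigma L}{\bar t}\right)\Bigl(JW+\sum_{a<J}\tau_a\Bigr)=O\!\left(\frac{\sigma L^3}{\bar t}\right)(W+D).$$
Taking expectations proves the lemma. ∎

### 4.4 Constructing Sketches

We use two known results on unweighted graphs with $N$ vertices.

- *Spanners* [2]. There is a subgraph with $O(N)$ edges that stretches distances by a factor $O(\log N)$.
- *Emulators* [16, 24, 15]. There is a weighted graph on the same vertices, with $O(N\log\log N)$ edges, in which vertices at original distance $x$ have distance between $x$ and $(1+\varepsilon)x+B$. Here $B=(\varepsilon^{-1}\log\log N)^{O(\log\log N)}$, and graphs of constant size serve as their own emulators.

For $N\le k$, we fix one such bound with $1\le B=L^{O(\log L)}$.

**Lemma 5.** *Any paths $(p_i)_{i\in A}$ with positive weights $w\le Kd$ are $(\sigma,W)$-compressible with each of the following parameters.*

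- *(a) $\sigma=O(L)$ and $W=O(K\operatorname{sf}(A))$.*
- *(b) $\sigma=1+6\varepsilon$ and $W=O(hKL^2\operatorname{sf}(A))$, if the portal number is at most $h$.*
- *(c) $\sigma=1+O(\varepsilon)$ and $W=Q\cdot(\Lambda+K\operatorname{sf}(A))$ with $Q=L^{O(\log L)}$, if $w\le d$ on the used edges.*

*Proof.* Fix $\tau$. In each case we choose some $\rho\le\tau/K$. Agents with $d_i<\rho$ already have $d_X(i)\le\tau$. Let $F$ consist of the agents with $d_i\ge\rho$ and $w(p_i)\le\tau$, and take centers $C$ from Lemma 3b. An endpoint of an agent in $F$ is within $K\rho$ of its center, under both $\operatorname{dist}_w$ and $d_X$.

(a) Let $\rho=\tau/K$. Join two centers if their $w$-distance is at most $3\tau$. For $i\in F$, the centers $x_i'$ and $y_i'$ are equal or joined. Let $X$ be a spanner of this graph, with all weights equal to $3\tau$. It is valid, has $O(|C|)$ edges, and gives $d_X(i)=O(L\tau)$.

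(b) Let $\rho=\varepsilon\tau/K$, and take portals for $w$, $\tau$ and $\eta=\varepsilon$. Join each center $u$ to each $z\in P(u)$ with weight $\operatorname{dist}_w(u,z)$. This uses at most $|C|h/\varepsilon$ edges. For $i\in F$ we have $\operatorname{dist}_w(x_i',y_i')\le(1+2\varepsilon)\tau\le2\tau$. The portal adds at most $2\varepsilon\tau$, and reaching the two centers adds at most another $2\varepsilon\tau$.

(c) Let $\delta=\varepsilon^2\tau/B$ and $\rho=\delta/K$. Subdivide the used edges into pieces of weight at most $\delta$. While a path of an agent in $F$ has a vertex at $w$-distance at least $2\delta$ from all centers, add that vertex to $C$.

An added center is more than $\delta$ away from the origin of its path. Its open ball of radius $\delta$ therefore contains weight at least $\delta$ of used edges. These balls are disjoint, so at most $\Lambda/\delta$ centers are added. In total,
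$$N=|C|\le(\Lambda+4K\operatorname{sf}(A))/\delta .$$
If $N>k$, use the trivial sketch. Otherwise, join centers at $w$-distance at most $\Delta=\delta/\varepsilon+5\delta$. Let $X$ be an emulator of this unweighted graph, with its weights multiplied by $\Delta$. It is valid and has $O(LN)$ edges.

For $i\in F$, cut $p_i$ into pieces of weight between $\delta/\varepsilon$ and $\delta/\varepsilon+\delta$, with the last piece possibly shorter. There are at most $B/\varepsilon+1$ pieces. Replace the ends of $p_i$ by $x_i'$ and $y_i'$, and each cut point by a center within $2\delta$. Consecutive centers are equal or joined. Hence
$$d_X(i)\le2\delta+\Delta\bigl((1+\varepsilon)(B/\varepsilon+1)+B\bigr)=(1+O(\varepsilon))\tau .\qquad∎$$

### 4.5 Efficiency of Impact-Blind Response

Lemma 4 bounds the next arrival cost by the social cost. Lemma 2 bounds the social cost by the earlier arrival costs. This yields a recurrence of the following form.

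**Lemma 6.** *Let $\mu\ge0$. Suppose that $u_1\le Pk^{-\alpha}\mathrm{OPT}$ and, for $1\le t<k$,*
$$u_{t+1}\le\left(1+\frac\alpha t+\frac\mu{\bar t}\right)u_t+\frac P{\bar t}\left(\frac tk\right)^\alpha\mathrm{OPT}.$$
*Then $u_k=O(LP)\,k^{O(\mu)}\,\mathrm{OPT}$.*

*Proof.* We have $\sum_{t<k}1/\bar t=O(\log k)$. By $1+x\le e^x$, the product of the factors after step $t$ is at most $(k/t)^\alpha k^{O(\mu)}$. The product of all factors is at most $e\,k^{\alpha+O(\mu)}$. Unroll the recurrence. ∎

**Theorem 1.** *On undirected graphs with arbitrary O-D pairs, the impact-blind process with random arrivals has the following ratios against every adversary as in Section 3.1.*

- *(a) $O(L^5)$, if $\beta=1$ and $K\ge L^2$.*
- *(b) $O(hKL^6)$, if $\beta<1$, $K\ge2/\alpha$, and the portal number is at most $h$.*
- *(c) $O(KL^{c\log L})$, if $\beta<1$ and $K\ge L^{c\log L}$, for a constant $c$ depending only on $\beta$.*

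*Proof.* Let $1\le t<k$, and let $t'$ agents be present just before the batch containing the $(t+1)$-st agent. Then $t'\le t\le(1+\varepsilon)t'$. Given the history up to that batch, this agent is uniform among those not yet present.

Apply Lemma 4 at that moment. Replacing $t'$ by $t$ in its denominators loses at most a factor $1+\varepsilon$, so
$$u_{t+1}-u_t\le\frac{(1+O(\varepsilon))\sigma}{t}\,\mathbb E\operatorname{cost}+O\!\left(\frac{\sigma L^3}{\bar t}\right)(\mathbb E\,W+Ks_{t+1}).\tag{3}$$
At that moment $\mathbb E\,\Phi\le u_t$ by Lemma 2a, and $\mathbb E\operatorname{sf}(A)\le s_{t+1}$. Lemma 3a gives $s_{t+1}\le4(t/k)^\alpha\mathrm{OPT}$ and $u_1=Ks_1\le2Kk^{-\alpha}\mathrm{OPT}$. Also note that $k^{O(\varepsilon)}=O(1)$.

(a) Use Lemma 5a and $\operatorname{cost}\le\Phi/K$ in (3). Lemma 6 applies with $\mu=O(L/K)=O(\varepsilon)$ and $P=O(KL^4)$. Thus $u_k=O(KL^5)\mathrm{OPT}$. At all times after the last arrival, the social cost is at most $1/K$ times the total arrival cost, which proves the claim.

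(b) Use Lemma 5b and $\operatorname{cost}\le\alpha\Phi$. Lemma 6 applies with $\mu=O(\varepsilon)$ and $P=O(hKL^5)$. The social cost never exceeds the total arrival cost.

(c) Choose $c$ with $L^{c\log L}\ge\max\{L^4Q,\,2/\alpha\}$. Use Lemma 5c, $\operatorname{cost}\le\alpha\Phi$ and $\Lambda\le\Phi/K$. The part of $W$ involving $\Lambda$ contributes $O(L^3Q/K)\,u_t/\bar t$ to (3). Hence Lemma 6 applies with $\mu=O(\varepsilon)$ and $P=O(KL^3Q)$. We conclude as in (b). ∎

### 4.6 Efficiency of Impact-Aware Response

Without a high cost for empty edges, the term $2\Lambda$ in Lemma 2c needs a different bound. Heavily used edges are no problem, since their potential is much larger than their length. For the others we use the equilibrium condition. An agent who pays much for lightly used edges would gain by joining a nearby route.

**Lemma 7.** *Suppose the portal number is at most $h$ and the agents $A$ are in an impact-aware Nash equilibrium. For every integer $M\ge2$,*
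$$\Lambda=O\bigl(\Psi/\psi(M)+M^5hL\operatorname{sf}(A)\bigr).$$

*Proof.* Put $\eta=M^{-2}$ and
$$\Gamma=\sum_{i\in A}\bigl(w(p_i)-w^+(p_i)\bigr)=\sum_e\ell_e\bigl(w(e)-w^+(e)\bigr).$$
For $\ell\ge1$, the mean value theorem and $f(\ell)/f(\ell+1)\le1+1/\ell$ give
$$\tfrac\beta9\,\ell^{-\beta}\le\ell\bigl(f(\ell)-f(\ell+1)\bigr)\le f(\ell+1).\tag{4}$$

At equilibrium, $w^+(p_i)\le w(p_i)\le d_i\le\operatorname{sf}(A)$. By (4), the agents with $w^+(p_i)\le\operatorname{sf}(A)/k$ contribute at most $\operatorname{sf}(A)$ to $\Gamma$. Divide the others into $O(L)$ classes by $w^+(p_i)\in(\tau/2,\tau]$, where $\tau$ is a power of two.

Within a class, $d_i>\tau/2\ge\eta\tau$. Take centers from Lemma 3b with $\rho=\eta\tau$, and portals for $w^+$, $\tau$ and $\eta$. Join each center to each of its portals by a $w^+$-shortest path. Let $E^*$ be the union of these paths over all classes. Then
$$w^+(E^*)\le O(L)\cdot\frac{4\operatorname{sf}(A)}{\eta\tau}\cdot\frac h\eta\cdot3\tau=O\bigl(hL\operatorname{sf}(A)/\eta^2\bigr).$$

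Agent $i$ can go from $x_i$ to $x_i'$, continue through a common portal to $y_i'$, and end at $y_i$. The first and last parts together cost at most $2\eta\tau$. The middle part lies in $E^*$ and has $w^+$-weight at most $w^+(p_i)+4\eta\tau$. On it, the agent pays $w$ on edges of $p_i$ and $w^+$ elsewhere. A simple path within this walk is not an improvement, so
$$w(p_i)\le w^+(p_i)+6\eta\tau+\sum_{e\in p_i\cap E^*}\bigl(w(e)-w^+(e)\bigr).$$
We sum over the agents, using $\tau<2w^+(p_i)$ and the upper bound in (4). This gives
$$\Gamma\le\operatorname{sf}(A)+12\eta\Psi+w^+(E^*).$$

By the lower bound in (4), the used edges of load at most $M$ have total length
$$O(M\Gamma)=O\bigl(\Psi/M+M^5hL\operatorname{sf}(A)\bigr).$$
The other used edges have total length at most $\Psi/\psi(M)$. As $\psi(M)\le M$, the claim follows. ∎

**Theorem 2.** *On undirected instances of portal number at most $h$, the impact-aware process with random arrivals, which restores an equilibrium after each arrival, has ratio $hL^{O(1)}$ for fixed $\beta<1$. For $\beta=1$, it has ratio $hL^{O(1)}2^{O(\sqrt{\log k})}$.*

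*Proof.* Apply Lemmas 4 and 5b to the weights $w^+\le d$ just before an arrival. This gives
$$u_{t+1}-u_t\le\frac{1+O(\varepsilon)}t\,\mathbb E\sum_iw^+(p_i)+O(hL^5)\,\frac{s_{t+1}}{\bar t}.$$
By Lemmas 2, 3a and 7, the recurrence of Lemma 6 holds with
$$\mu=O\bigl(\varepsilon+1/\psi(M)\bigr),\qquad P=O\bigl(h(L^5+LM^5)\bigr).$$
For $\beta<1$, take $M=\lceil L^{1/\alpha}\rceil$, so that $\psi(M)\ge M^\alpha/2\ge L/2$. For $\beta=1$, take $M=\lceil e^{\sqrt{\ln k}}\rceil$, so that $\psi(M)\ge\frac12\sqrt{\ln k}$. In both cases Lemma 6 gives the stated bound on $u_k$. By Lemma 2a, the social cost never exceeds the total arrival cost. ∎

## 5 STA Algorithm

Theorem 1 requires only small changes to the algorithm of [8].

**Algorithm Description.** Consider their cost function with $r=0$ on an undirected graph. Set the cost of an empty edge to $L^2d(e)$ and shuffle the agents. Insert one agent, and then insert batches of $1+\lfloor t/L\rfloor$ agents, where $t$ is the number present.

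All agents of a batch use the same weights. With customizable contraction hierarchies, the insertions therefore take $O(L^2)$ customizations and one query per agent. Any number of simultaneous best-response rounds may be run between batches. The expected cost stays within $O(L^5)$ of the optimum for the present agents.

**Equilibria of the Original Game.** After the last batch, one can restore the original cost of empty edges and continue best response until it converges. By [8], this does not increase $\Psi$. At the time of the switch,
$$\mathbb E\,\Psi\le\mathbb E\,\Phi\le u_k=O(L^7)\,\mathrm{OPT}.$$
The result is an exact impact-blind equilibrium of the unmodified game with expected cost $O(L^7)\,\mathrm{OPT}$. A cold start can give $\Omega(k)\,\mathrm{OPT}$. We do not bound the number of rounds until convergence, but the cost guarantee holds whenever the iteration is stopped.

## 6 Conclusions and Future Work

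On undirected networks with power-law costs, random arrivals and a suitable cost for empty roads let selfish agents find nearly optimal sharing. No control over their later moves is needed. On general graphs this guarantee holds for impact-blind agents and fails for impact-aware ones.

Several cases remain open. We do not know whether the impact-blind process with $K=1$ is near-optimal on planar graphs. Nor do we know whether Theorem 1c, or Theorem 2 for $\beta=1$, can be made polylogarithmic. Our results do not cover directed graphs, departures, or a positive selfishness parameter. The exponents of $L$ are not optimized, and experiments would be needed to choose $K$ for real demand.
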